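\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\mathit{min}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{Loosely Self-stabilizing Congestion Control with Near-Optimal Convergence Time and Exponential Holding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the congestion control problem of Feldmann, G\"otte and Scheideler. In every round, each of $n$ clients contacts a server with its own probability. The server has constant capacity $\sigma\ge2$, does not know $n$, and can change the probabilities of the clients it hears. From any initial state it should bring about a prescribed constant load that is shared evenly. The known protocol converges in $\tilde O(\pmin^{-1}+n^3)$ expected rounds, where $\pmin$ is the smallest initial probability, and is proved to stay correct for polynomially many rounds.

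We give a protocol that converges in $O((\pmin^{-1}+n)\log n)$ expected rounds and stays correct for $e^{\Omega(n)}$ rounds. During that time every client is within a factor $1\pm\varepsilon$ of its ideal probability, for any fixed $\varepsilon>0$. We assume that $n$ exceeds a constant and that probabilities have $bW$ bits, where $b>1$ is a constant and $W\ge\log n$ is the identifier length. The server is deterministic, ignores identifiers, and stores $O(W)$ bits.

The convergence time is optimal when $\pmin\le c/n$ for a constant $c>0$. For larger $\pmin$, a new lower bound shows that it is optimal up to a factor $O(\log\log n)$ among protocols whose time is near-linear in $\pmin^{-1}+n$. We also prove that the holding time is at most $e^{O(n)}$ for every protocol whose convergence time is linear in $\pmin^{-1}$ for fixed $n$.
\end{abstract}

\section{Introduction}
Suppose that $n$ \emph{clients} report to one \emph{server}, each of them at random and at its own rate. The server can process only a few messages per round, and it has too little memory to keep a list of its clients. It can influence a client only by answering one of that client's messages. Its goal is that the rates add up to a given constant and that all clients get about the same share. This situation arises at any node of an overlay network that does not know its incoming links.

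Feldmann, G\"otte and Scheideler~\cite{FGS} asked for a solution that recovers from arbitrary corruption of the rates and of the server's memory. Their protocol is \emph{loosely self-stabilizing}: it reaches a good state quickly and then behaves well for a long, but finite, time. Its convergence bound is cubic in $n$, whereas their lower bound is essentially linear, and its holding bound is polynomial.

In this paper we remove the cubic term and make the holding time exponential. We also strengthen the fairness guarantee and keep the same order of memory. Two new lower bounds show that little more can be gained on either time bound.

\section{Model and Definitions}\label{sec:model}

\subsection{System Model}
We use the model of~\cite{FGS}. Throughout, $\log$ is the binary logarithm.

\paragraph{Network Model}
There is one server and a fixed set $V$ of $n$ clients with distinct identifiers of $W\ge\log n$ bits. The server knows $W$ but not $n$, and $W$ may be arbitrarily large compared with $n$. The only variable of a client $v$ is its probability $p(v)\in(0,\hat p]$, where $\hat p\le1$ is a constant. We write $P=\sum_v p(v)$, and $\pmin$ for the smallest probability in the initial state.

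Probabilities are multiples of $u=2^{-w}$, where $w=bW$ is an integer and $b$ is a constant. We assume $b>1$, so that $u\le n^{-b}=o(1/n)$. (For $W=\log n$ and $b<1$, a constant load cannot even be represented.) Rounding to multiples of $u$ is written $\lfloor\cdot\rfloor_u$ and $\lceil\cdot\rceil_u$.

\paragraph{Computational Model}
Time proceeds in rounds $t=0,1,\dots$. In a round, each client $v$ independently \emph{pings} with probability $p(v)$, which means that it sends its identifier and $p(v)$. If at most $\sigma$ clients ping, the server receives all pings. Otherwise it receives a uniformly random set of $\sigma$ of them. The server then updates its variables and may reply to each client it heard in this round. A reply is a new probability, which the client adopts. The capacity $\sigma\ge2$ is a constant. (The parameters in~\cite{FGS} satisfy $1\le L<R\le\sigma$, so $\sigma\ge2$ there too.)

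A \emph{state} consists of all probabilities and all server variables. Round $t$ leads from state $S_t$ to $S_{t+1}$, and $\cF_t$ is the history up to $S_t$. In $S_0$ every variable has an arbitrary value from its domain.

\subsection{Problem Statement}
Fix constants $0<L<R$ and $\gamma>0$. The following notions are from~\cite{FGS}.

\begin{definition}[Busyness and Fairness]
A state is \emph{busy} if $P\in[L,R]$. It is \emph{weakly fair} if $p(v)\ge\gamma P/n$ for all $v$. It is \emph{fair} with exponent $c>0$ if $\sum_v(p(v)-P/n)^2\le n^{-c}$.
\end{definition}

The safety condition in the main theorem of~\cite{FGS} is ``busy and weakly fair''. Ours is stronger. Fix a target load $\lambda>0$ and an accuracy $\varepsilon\in(0,1/2]$.

\begin{definition}[Balance]
A state is \emph{balanced} if $|p(v)-\lambda/n|\le\varepsilon\lambda/n$ for all $v\in V$.
\end{definition}

Take $\lambda=(L+R)/2$ and $\varepsilon\le\min\{\frac12,\frac1\lambda,\frac{R-L}{R+L}\}$. Then a balanced state is busy, and weakly fair with $\gamma=\frac{1-\varepsilon}{1+\varepsilon}$. It is also fair with exponent $1$, because $\sum_v(p(v)-P/n)^2\le\sum_v(p(v)-\lambda/n)^2\le1/n$.

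A protocol is \emph{$(T_1,T_2)$-loosely self-stabilizing}~\cite{Sudo} for a safety condition if there is a set of \emph{legitimate} states with two properties. From every state, the expected time to reach a legitimate state (the \emph{convergence time}) is at most $T_1$. From every legitimate state, the expected time until safety is violated (the \emph{holding time}) is at least $T_2$. By \emph{w.h.p.} we mean with probability $1-O(1/n)$.

\subsection{Technical Contributions}

\paragraph{Estimating $n$ under Arbitrary Probabilities}
The load responds to the server's replies only after a delay, which makes feedback on the load hard to analyze. We instead compare rounds without pings to rounds with exactly one ping, and give a lone ping of value $p$ the weight $(1-p)/p$. As long as all probabilities are below $1$, the expected weight in a round is exactly $n$ times the probability that nobody pings. This gives an estimate of $n$ that moves in steps of constant size near its target. A constant relative error therefore has probability $e^{-\Omega(n)}$.

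\paragraph{Slowing Clients Down Safely}
A client that is slowed down by mistake is lost until it pings again. For a tight time bound, no client should fall more than a constant factor below $\min\{\pmin,1/n\}$, even if the server's memory is corrupted. Yet under overload the server must slow clients down in a constant fraction of the rounds. We achieve both with short-lived permissions, one for each binary scale of probabilities.

\subsection{Our Contribution}
For $\sigma\ge2$, $b>1$ and all $n$ above a constant, our protocol is
\[
\bigl(O((\pmin^{-1}+n)\log n),\ e^{\Omega(n)}\bigr)\text{-loosely self-stabilizing}
\]
for balance (Theorem~\ref{thm:main}). Table~\ref{tab:compare} compares this with the main theorem of~\cite{FGS}. We know of no later improvement of that theorem.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite{FGS} & This paper\\
\midrule
Convergence time & $\tilde O(\pmin^{-1}+n^3)$ & $O((\pmin^{-1}+n)\log n)$\\
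Holding time & $\Omega(n^{\mathfrak c})$ for a chosen constant $\mathfrak c$ & $e^{\Omega(n)}$\\
Guarantee for each client & $p(v)=\Omega(P/n)$ & $p(v)=(1\pm\varepsilon)\lambda/n$\\
Server memory & $O(W)$ bits in legitimate states & $O(W)$ bits in all states\\
Hashing of identifiers & needed & not needed\\
\bottomrule
\end{tabular}
\caption{Comparison of the main theorems. Note that $O(W+\log n)=O(W)$.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:lower} gives limits that apply even to the weaker safety condition and to randomized servers with unlimited memory. For $\pmin\le\gamma L/(2n)$, our convergence time matches the coupon collector bound of~\cite{FGS}. For larger $\pmin$ we prove that $\Omega(n\log n/\log\log n)$ rounds are needed by every protocol whose time is near-linear in $\pmin^{-1}+n$. Finally, a protocol that converges in $O(\pmin^{-1})$ rounds for fixed $n$ has holding time $e^{O(n)}$.

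Section~\ref{sec:related} discusses related work. The protocol is in Section~\ref{sec:protocol} and its analysis in Section~\ref{sec:analysis}. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Congestion Control}
The closest work is~\cite{FGS}. There the server estimates $\log n$ from hashed identifiers, measures the load over windows of logarithmic length, and averages the probabilities that it receives. Besides the problem itself, we take from~\cite{FGS} the idea of keeping one record per scale and letting it expire after a time that depends on the scale.

\paragraph{Contention Resolution}
Controlling a random access channel through an additively updated estimate of the number of senders goes back to Kelly~\cite{Kelly} and Rivest~\cite{Rivest}. In those schemes all stations hear the feedback and use a common probability. Comparing idle rounds with rounds that have a single sender is central to the jamming-resistant protocols of~\cite{ARS,AntiJam}. Runs of collisions are used for fast adaptation in~\cite{FASA}. Our estimate combines the first two ideas with inverse probability weighting in the style of Horvitz and Thompson~\cite{HT}. The difference in our setting is that feedback reaches at most $\sigma$ clients per round.

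\paragraph{Self-stabilization}
Sudo et al.~\cite{Sudo} introduced loose stabilization for leader election in population protocols. For that problem, Izumi~\cite{Izumi} showed that an exponential holding time forces slow convergence. Our upper bound on the holding time is of the same kind. Its proof is a quantitative form of the partitioning argument used against self-stabilizing leader election~\cite{AAFJ}. Loosely stabilizing size estimation in population protocols is studied in~\cite{DE,KL}. There the scheduler is uniform, while here the protocol controls who is sampled.

\section{Protocol Description}\label{sec:protocol}
Call a round \emph{idle}, \emph{single} or \emph{crowded} if zero, one, or at least two clients ping. The server can tell these apart because $\sigma\ge2$. It uses idle and single rounds to maintain an estimate $N$ of $n$ and to move clients towards the probability $\lambda/N$. It uses crowded rounds only to relieve overload.

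\subsection{Variables and Constants}
The constants are
\[
\eta=\varepsilon/10,\qquad H=128\lambda+2,\qquad K=\lceil 2H/\lambda\rceil,\qquad D=\lceil 2e^{3\lambda}\rceil,
\]
and an integer $N_0\ge\max\{3K+3,\,6\lambda/\hat p\}$ that is large enough for \eqref{eq:N0} below. Table~\ref{tab:vars} lists the variables. There are $\binom{2w}{w}\le4^w$ possible sequences $(r_i)$, so the server needs $O(w)=O(W)$ bits in total.

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
$N\in[N_0,\,N_0+2\lambda2^w]$ & The estimate of $n$, a multiple of $u$.\\
$G\in\{0,\dots,2^w\}$ & A guard that blocks halving while it is positive.\\
$w\ge r_1\ge\dots\ge r_w\ge0$ & Integer run lengths, one per level.\\
$B_1,\dots,B_w\in\{0,1\}$ & Permissions to halve, one per level.\\
$\kappa\in\{0,\dots,2^w-1\}$ & A cyclic clock.\\
\bottomrule
\end{tabular}
\caption{The server's variables.}
\label{tab:vars}
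\end{table}

\subsection{Approximating \texorpdfstring{$n$}{n} at the Server}
An idle round decreases $N$ by one. A single round with a ping of value $p$ increases $N$ by the truncated weight
\[
g(p,N)=\min\Bigl\{K,\frac{1-p}{pN}\Bigr\},
\]
and then caps $N$ at $2\lambda/p$. The cap disposes of a corrupted, very large estimate at once. It also ensures that the reply $\lambda/N$ slows the client down by at most a constant factor.

\subsection{Relieving Overload}
The \emph{level} of a probability $p$, or of a client holding it, is $\ell(p)=\lfloor\log(1/p)\rfloor\in\{0,\dots,w\}$. Level $i$ is \emph{open} if $i<40$ or $B_i=1$, and \emph{closed} otherwise. In a crowded round the server halves the largest probability it received, provided that $G=0$ and that the level of this probability is open. We call this step a \emph{halving}.

Level $i$ is opened after $i$ consecutive crowded rounds in which all received pings have level at least $i$. Such a run is very unlikely if $2^i$ is much larger than $n$. The permission expires after about $2^{i/2}$ rounds. The guard $G$ grows in idle rounds, and it switches halving off once the load is right.

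\subsection{Core Protocol}
Algorithm~\ref{alg} is the complete program of the server. Every reply in a single round is at most $\lambda/N_0+u\le\hat p/2$ for large $n$, and a halving never increases a probability. So all replies are admissible.

\begin{algorithm}[ht]
\caption{One round at the server}\label{alg}
\begin{algorithmic}[1]
\State $X\gets0$
\If{no ping was received}
  \State $N\gets\max\{N_0,N-1\}$;\quad $G\gets\min\{2^w,G+D\}$
\ElsIf{exactly one ping was received, with value $p$}
  \State $N\gets\max\bigl\{N_0,\ \min\{N+\lfloor g(p,N)\rfloor_u,\ \lfloor2\lambda/p\rfloor\}\bigr\}$
  \State reply $\min\{2p,\lceil\lambda/N\rceil_u\}$
\Else
  \State let $p$ be the largest received value
  \State $X\gets\ell(p)$;\quad $G\gets\min\{G,2^X\}$
  \If{$G>0$}
    \State $G\gets G-1$
  \ElsIf{level $X$ is open}
    \State reply $\lceil p/2\rceil_u$ to one sender of $p$ \Comment{halving}
  \EndIf
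\EndIf
\State $\kappa\gets(\kappa+1)\bmod2^w$
\For{$i=1,\dots,w$}
  \State $r_i\gets\min\{w,r_i+1\}$ if $X\ge i$, and $r_i\gets0$ otherwise
  \State \textbf{if} $2^{\lceil i/2\rceil}$ divides $\kappa$ \textbf{then} $B_i\gets0$
  \State \textbf{if} $r_i\ge i$ \textbf{then} $B_i\gets1$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
The \emph{guess} of client $v$ is $m(v)=\lambda/p(v)$. It is the number of clients for which $p(v)$ would be ideal. Put $\Gamma=n/(12\lambda)$.

\begin{definition}[Legitimate State]
A state is \emph{legitimate} if $N$ and all guesses lie in $[(1-4\eta)n,(1+4\eta)n]$ and $G\ge\Gamma$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\sigma\ge2$, $b>1$, $\hat p\in(0,1]$, $\lambda>0$ and $\varepsilon\in(0,1/2]$. There is a constant $n_0$ such that Algorithm~\ref{alg} has the following properties for all $n\ge n_0$ and $W\ge\log n$.
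\begin{enumerate}
\item From every state, it reaches a legitimate state within $O((\pmin^{-1}+n)\log n)$ rounds, both in expectation and w.h.p.
\item From every legitimate state, with probability $1-e^{-\Omega(n)}$ the first $e^{\Omega(n)}$ states are all balanced.
\end{enumerate}
The hidden constants depend on neither $W$ nor $\pmin$.
\end{theorem}

From now on $n$ is sufficiently large. We begin with some facts about one round. Primes denote values after the round. We always have $N'\le N+K$, and a halving never decreases a guess. After a single round of $v$,
\begin{equation}\label{eq:reply}
N'\le\max\{N_0,2m(v)\}\qquad\text{and}\qquad\frac{N'}{1+uN'/\lambda}\le m'(v)\le\max\{m(v)/2,\,N'\}.
\end{equation}
Let $I=\prod_v(1-p(v))$ be the probability of an idle round, let $q_v$ be the probability that only $v$ pings, and let $g_v=g(p(v),N)$. Then $(1-p(v))q_v=p(v)I$, also if some probabilities equal $1$. Hence
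\begin{equation}\label{eq:weights}
q_v\ge p(v)I=\frac{\lambda I}{m(v)}\qquad\text{and}\qquad I\min\{Kp(v),1/N\}\le q_vg_v\le I/N .
\end{equation}
By the choice of $K$, this gives
\begin{equation}\label{eq:up}
\sum_vq_vg_v\ge I\min\{2,n/N\}\qquad\text{if all guesses are at most }Hn.
\end{equation}
Call $v$ \emph{slow} if $m(v)\ge2N/3$. A slow client has $p(v)\le1/4$ and $\lfloor2m(v)\rfloor\ge N+K$, by the choice of $N_0$. So a single round of a slow client satisfies
\begin{equation}\label{eq:slow}
g_v\ge\frac1{2\lambda}\qquad\text{and}\qquad N'-N=\lfloor g_v\rfloor_u\ge(1-2\lambda u)g_v .
\end{equation}

\begin{lemma}\label{lem:drift}
There are constants $a,\rho>0$ such that the following holds in every state.
\begin{enumerate}
\item[(i)] If $N\ge(1+\eta)n$, then $\E[e^{a(N'-N)}]\le1-\rho I$.
\item[(ii)] If all guesses lie in $[2n/3,Hn]$, then $N'\ge\min\{N,n\}-1$. If moreover $N\le(1-\eta)n$, then $\E[e^{-a(N'-N)}]\le1$.
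\item[(iii)] If all guesses are at least $2n/3$, then $G'\ge\min\{G,4\Gamma\}-1$. If moreover $G\le2\Gamma$, then $\E[e^{-a(G'-G)}]\le1-\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $e^x\le1+x+x^2$ for $|x|\le1$, and take $a$ small.

(i) By \eqref{eq:weights}, $\sum_vq_vg_v\le I/(1+\eta)$. So
\[
\E[e^{a(N'-N)}]-1\le aI\Bigl(-1+a+\frac{1+aK}{1+\eta}\Bigr)\le-\rho I.
\]

(ii) The first claim holds because $\lfloor2m(v)\rfloor\ge n$. If $N\le(1-\eta)n$, all clients are slow, and \eqref{eq:up} and \eqref{eq:slow} give $\sum_vq_v\lfloor g_v\rfloor_u\ge(1+\eta)I$. So
\[
\E[e^{-a(N'-N)}]-1\le aI\bigl(1+a-(1-aK)(1+\eta)\bigr)\le0.
\]

(iii) In a crowded round $2^X>1/(2p)\ge4\Gamma$, which gives the first claim. We have $P\le3\lambda/2$ and all $p(v)\le1/2$, so $I\ge e^{-2P}\ge e^{-3\lambda}$. If $G\le2\Gamma$, then $G'-G$ lies in $[-1,D]$ and has mean at least $DI-1\ge1$. The expectation in question is thus at most $1-a+a^2D^2$.
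\end{proof}

We will apply two standard drift bounds, Lemmas~\ref{lem:mult} and~\ref{lem:climb}, which are stated and proved in Appendix~\ref{app:prob}. The second one shows that accurate estimates persist.

\begin{lemma}\label{lem:persist}
Let $j\in\{2,4\}$. Start in a state in which $|N-n|\le j\eta n$ and all guesses lie in $[(1-j\eta)n,Hn]$. Let $\tau$ be the first time that a guess exceeds $Hn$. For every $T$, with probability at least $1-Te^{-\Omega(n)}$, all $t\le t'\le\min\{\tau,T\}$ satisfy
\[
|N_{t'}-n|\le(j+1)\eta n,\qquad \min_vm_{t'}(v)\ge(1-(j+1)\eta)n,\qquad G_{t'}\ge\min\{G_t,2\Gamma\}-\Gamma/2 .
\]
\end{lemma}

\begin{proof}
Let $\tau'\le\tau$ be the first time that a guess leaves $[2n/3,Hn]$. By Lemma~\ref{lem:drift}, we may apply Lemma~\ref{lem:climb} up to time $\tau'$ to $N$, $-N$ and $-G$. We use the thresholds $(1+\eta)n$, $-(1-\eta)n$ and $-2\Gamma$, and the heights $\eta n/2$, $\eta n/2$ and $\Gamma/2$. With the stated probability we obtain, up to time $\min\{\tau',T\}$, the claim on $G$ and $|N-n|\le(j+\frac12)\eta n$. By \eqref{eq:reply}, all guesses are then at least $(1-(j+1)\eta)n>2n/3$ up to and including that time. Hence $\min\{\tau',T\}=\min\{\tau,T\}$.
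\end{proof}

\subsection{Convergence Time}
Define the \emph{scale} of $S_t$ as $M_t=\max\{n,\max_v1/p_t(v)\}$. For an arbitrary initial state put
\[
M=M_0,\qquad\nu=\max\{n,\sqrt M\},\qquad f=\lceil\log\nu\rceil+5,\qquad T=\lceil CM\ln n\rceil .
\]
We study an \emph{epoch} of $T$ rounds. The constant $C$ is chosen after all other constants except $n_0$, and the hidden constants in the analysis of an epoch do not depend on it. For large $n$ we have $T\le\nu^3$ and $40\le f\le w$.

The first lemma limits the harm that a corrupted server can do. It is proved in Appendix~\ref{app:harm}.

\begin{lemma}\label{lem:harm}
There are a constant $C_0$, a time $t^*=O(\sqrt M)$ and an event $\cE$ with $\Pr[\neg\cE]=O(\nu^{-2})$ and $\E[M_T\mathbf 1_{\neg\cE}]=O(1)$, such that on $\cE$ the following holds for all $t\le T$.
\begin{enumerate}
\item[(a)] All guesses in $S_t$ are at most $C_0M$.
\item[(b)] If $t\ge t^*$, then no client in $S_t$ is on an open level $i\ge f$.
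\item[(c)] $N_t\le\max\{N_s,(1+\eta)\nu\}+\eta\nu$ for all $s\le t$.
\end{enumerate}
\end{lemma}

By \eqref{eq:weights}, the progress made in round $t$ is proportional to its idle probability $I_t$. We therefore define the \emph{idle time} of a set of rounds as the sum of their $I_t$. The second lemma says that overload costs only a constant factor. It is proved in Appendix~\ref{app:idle}.

\begin{lemma}\label{lem:idle}
There is a constant $c_0>0$ such that, for every sufficiently large $C$, w.h.p.\ $\sum_{t<T}I_t\ge c_0T$.
\end{lemma}

Let $\theta$ be the first time $t\le T$ at which one of (a)--(c) fails, and let $\theta=T$ if there is none. We divide the analysis into three consecutive phases and bound the idle time of each. A phase that is still running at time $\theta$ is cut off there. So we may assume (a)--(c) at the start of every round of a phase.

\subsubsection*{Phase I: Raising Small Probabilities}

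\begin{lemma}\label{lem:lift}
Let $Z$ be a number. Consider a period between two stopping times in which, at the start of each round, all guesses are at most $C_0M$, we have $N+K\le Z$, and no possible halving would result in a guess above $Z$. Then no guess crosses $Z$ upwards in this period. W.h.p.\ the rounds of the period in which some guess exceeds $Z$ have idle time $O(M\log n)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:reply}. Let $\Phi=\sum_{v:\,m(v)>Z}(m(v)+C_0M)$. A single round of a client in this sum reduces its term by at least $m(v)/2$, and has probability at least $\lambda I/m(v)$. No term increases, and each is at most $2C_0M$. Hence $\E[\Phi']\le(1-\frac{\lambda I}{4C_0M})\Phi$. As long as $\Phi$ is nonzero, it lies in $[C_0M,2nC_0M]$. Now apply Lemma~\ref{lem:mult}.
\end{proof}

Phase~I has three steps. Each of them has idle time $O(M\log n)$ w.h.p.
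\begin{enumerate}
\item Wait until time $t^*$, and then until a single round has occurred. A round is single with probability at least $\lambda I/(C_0M)$, so Lemma~\ref{lem:mult} applies to the indicator that we are still waiting. At the end, $N\le2C_0M$ by \eqref{eq:reply}.
\item Wait until $N\le(1+\eta)\nu$. By Lemma~\ref{lem:drift}(i), Lemma~\ref{lem:mult} applies to $e^{aN}$ and gives idle time $O(M)$. From then on $N\le(1+2\eta)\nu$, by (c).
\item Wait until all guesses are at most $H\nu$. By (b), a halving now results in a level of at most $f$, and thus in a guess below $\lambda2^{f+1}\le H\nu$. So Lemma~\ref{lem:lift} applies with $Z=H\nu$.
\end{enumerate}
After Phase~I we thus have
\begin{equation}\label{eq:afterI}
N_t\le(1+2\eta)\nu\quad\text{for }t<\theta,\qquad\qquad\max_vm_t(v)\le H\nu\quad\text{for }t\le\theta .
\end{equation}
If $M>n^2$, this reduces the scale to $O(\sqrt M)$, and we ask no more of the epoch. For Phases II and III we assume $M\le n^2$, so that $\nu=n$.

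\subsubsection*{Phase II: Convergence of the Estimate}
Two effects now work against us. A client with a small guess can pull $N$ down through the cap, and a small $N$ creates new small guesses. We use a potential in which each effect is paid for by the round that causes it. Let $\alpha=2/\eta$ and $\delta=\eta/10$. For $x\ge1$ define
\[
\phi(x)=e^{-\alpha\ln^2x},\qquad h(x)=x\phi(x),\qquad d(x)=-\frac{\mathrm dh}{\mathrm dx}(x)=(2\alpha\ln x-1)\phi(x),
\]
and let $\phi(x)=1$ for $x<1$. We choose $N_0$ so large that $h$ and $d$ decrease on $[N_0-1,\infty)$ and that, for all $x\ge N_0$,
\begin{equation}\label{eq:N0}
\begin{gathered}
d(x-1)\le(1+\delta)d(x),\qquad d(x+K)\ge(1-\delta)d(x),\\
\max\{1,4\lambda/\delta\}\,\phi(x)\le d(x)\le h(x)/K,\qquad h(x)+2\phi(x)\le\tfrac12\phi(2x/3).
\end{gathered}
\end{equation}
This is possible because $d(x+c)/d(x)\to1$ for fixed $c$, because $d(x)/\phi(x)=\Theta(\ln x)$, and because $\phi(2x/3)/\phi(x)=\Theta(x^{2\alpha\ln1.5})$ with $2\alpha\ln1.5>1$. The potential is
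\[
\Psi=h(N)+\sum_v\phi(m(v)).
\]

\begin{lemma}\label{lem:pot}
Suppose that $N\le(1+2\eta)n$ and that all guesses are at most $Hn$. If $N_0\le y\le(1-\eta)n$ and $\Psi\ge n^2\phi(y)$, then $\E[\Psi']\le\bigl(1-\frac{\min\{\eta,\lambda\}}{8y}I\bigr)\Psi$.
\end{lemma}

\begin{proof}
A crowded round does not increase $\Psi$. An idle round increases it by at most $(1+\delta)d(N)$. We claim that a single round of $v$ gives
\begin{equation}\label{eq:gain}
\Psi-\Psi'\ge(1-3\delta)g_vd(N)+\tfrac12\phi(m(v)).
\end{equation}
Since $N'\le2n$ and $un\ln n=o(1)$, \eqref{eq:reply} implies $\phi(m'(v))\le2\phi(N')$. Hence
\[
\Psi-\Psi'\ge h(N)-h(N')-2\phi(N')+\phi(m(v)).
\]
If $v$ is slow, then \eqref{eq:slow} and \eqref{eq:N0} give $h(N)-h(N')\ge(1-2\delta)g_vd(N)$ and $2\phi(N')\le2\phi(N)\le\delta g_vd(N)$. This proves \eqref{eq:gain} for slow clients. If $v$ is not slow, then both $N$ and $\max\{N_0,\lfloor2m(v)\rfloor\}$ are at least $3m(v)/2$, and so is $N'$. Now \eqref{eq:N0} gives $h(N')+2\phi(N')\le\frac12\phi(m(v))$ and $h(N)\ge g_vd(N)$. Again \eqref{eq:gain} follows.

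Combining \eqref{eq:gain} with \eqref{eq:weights} and \eqref{eq:up}, we get
\[
\E[\Psi-\Psi']\ge I\Bigl(\xi\,d(N)+\frac\lambda2\sum_v\frac{\phi(m(v))}{m(v)}\Bigr),\qquad\text{where }\xi=(1-3\delta)\min\{2,n/N\}-1-\delta .
\]
If $N\le y$, then $\xi\ge\eta/2$ and $d(N)\ge h(N)/y$. If $N>y$, then $\xi d(N)\ge-2d(y)$. The terms of $\Psi$ whose argument exceeds $y$ add up to at most $2n\phi(y)\le\Psi/2$. Therefore
\[
\E[\Psi-\Psi']\ge I\Bigl(\frac{\min\{\eta,\lambda\}}{4y}\Psi-2d(y)\Bigr).
\]
Finally, $d(y)\le2\alpha(\ln n)\Psi/n^2=o(\Psi/y)$.
\end{proof}

Choose $y_0\in[N_0,2N_0)$ and $k$ such that the numbers $y_j=2^jy_0$ satisfy $y_k=(1-\eta)n$. In every state, $\Psi\le n+h(N_0)<n^2\phi(y_0)$. For $j=1,\dots,k$, step $j$ of Phase~II waits until $\Psi<n^2\phi(y_j)$. We have $\ln(\phi(y_{j-1})/\phi(y_j))=O(\log n)$. By \eqref{eq:afterI} and Lemmas~\ref{lem:pot} and~\ref{lem:mult}, step $j$ has idle time $O(y_j\log n)$ with probability at least $1-n^{-2}$. So Phase~II has idle time $O(n\log n)$ w.h.p.

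Since $\ln^2((1-\eta)n)-\ln^2((1-2\eta)n)\ge\eta\ln n$, the phase ends with
\[
\Psi<n^2\phi((1-\eta)n)\le\phi((1-2\eta)n).
\]
At that time $N$ and all guesses exceed $(1-2\eta)n$.

\subsubsection*{Phase III: Convergence to Balance}
The state at the end of Phase~II satisfies the hypothesis of Lemma~\ref{lem:persist} with $j=2$. By \eqref{eq:afterI} and $T\le n^3$, the conclusions of that lemma hold until time $\theta$ w.h.p. We also cut Phase~III off if one of them fails. The phase has two steps.
\begin{enumerate}
\item Wait until $G\ge2\Gamma$. By Lemma~\ref{lem:drift}(iii), Lemma~\ref{lem:mult} applies to $e^{-aG}$ and gives idle time $O(n)$ w.h.p. From then on $G\ge\Gamma$, so there are no more halvings.
\item Wait until all guesses are at most $Z=(1+4\eta)n$. Since $N\le(1+3\eta)n$, Lemma~\ref{lem:lift} gives idle time $O(M\log n)$ w.h.p.
\end{enumerate}
Throughout the phase $|N-n|\le3\eta n$, and all guesses are at least $(1-3\eta)n$. So it ends in a legitimate state unless it is cut off.

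\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
W.h.p.\ all of the following hold: $\cE$ occurs, so that $\theta=T$; Phase~III is not cut off by a failure of Lemma~\ref{lem:persist}; the epoch has idle time at least $c_0CM\ln n$; and the phases together have idle time $O(M\log n)$. Choose $C$ so large that the last bound is smaller than $c_0CM\ln n$. Then the phases are completed before time $T$. So w.h.p.\ the epoch contains a legitimate state if $M\le n^2$, and ends with $M_T=O(\sqrt M)$ if $M>n^2$.

Let $\mathcal N$ be the event that the epoch contains no legitimate state. On $\cE$ we always have $M_T=O(M)$. With Lemma~\ref{lem:harm} we obtain
\[
\E[M_T\mathbf 1_{\mathcal N}]\le O(\sqrt M)+O(M/n)+O(1)\le M/2 .
\]
On $\mathcal N$, start a new epoch from $S_T$, with length determined by $M_T$, and repeat. Give an epoch scale $0$ if it is not needed. Then the expected scale at the start of the $(k+1)$-st epoch is at most $2^{-k}M$. The expected total length is therefore $O(M\log n)$.

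For $M\le n^2$ we have already shown the bound w.h.p. For $M>n^2$, w.h.p.\ the first epoch ends in a state from which the expected remaining time is $O(\sqrt M\log n)$. By Markov's inequality, the remaining time exceeds $M\log n$ with probability $O(M^{-1/2})=O(1/n)$.
\end{proof}

\subsection{Holding Time}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply Lemma~\ref{lem:persist} to a legitimate state, with $j=4$ and $T=\lceil e^{cn}\rceil$ for a small constant $c>0$. Its conclusions hold with probability $1-e^{-\Omega(n)}$. In that case $G\ge\Gamma/2>0$ up to time $\min\{\tau,T\}$, so no halving takes place. By \eqref{eq:reply}, all guesses are at most $(1+5\eta)n<Hn$ up to and including that time. Hence $\tau>T$, and all guesses stay in $[(1-\varepsilon/2)n,(1+\varepsilon/2)n]$ until time $T$. All these states are balanced.
\end{proof}

\subsection{Tightness}
Now consider an arbitrary protocol in the model of Section~\ref{sec:model}. The server may use identifiers, randomness and any amount of memory. Its program may depend on $W$ but not on $n$. Call a state \emph{acceptable} if it is busy and weakly fair. In such a state every probability is at least $\gamma L/n$. For $0<p\le\hat p/2$, let $\cT(n,p)$ be the supremum of the expected time to reach an acceptable state. The supremum is over all $W$, all identifiers, and all initial states with $n$ clients and $\pmin\ge p$.

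\begin{theorem}\label{thm:lower}
Every protocol satisfies the following for large $n$.
\begin{enumerate}
\item[(i)] If $p\le\gamma L/(2n)$, then $\cT(n,p)=\Omega(p^{-1}\log n)$.
\item[(ii)] Suppose that for some constants $k\ge0$ and $n_0$ we have $\cT(n',p)=O\bigl((n'+p^{-1})\log^k(n'+p^{-1})\bigr)$ for all $n'\ge n_0$ and all $p$. Then $\cT(n,p)=\Omega(n\log n/\log\log n)$ for all $p$.
\item[(iii)] Fix an integer $n_1>2R$. From every state with $n$ clients, the expected time until a state is not acceptable is at most $\exp\bigl(O(1+\cT(n_1,\gamma L/n))\bigr)$. In particular, it is $e^{O(n)}$ if $\cT(n_1,p)=O(p^{-1})$.
\end{enumerate}
\end{theorem}

Part (i) is the coupon collector bound of~\cite{FGS}. All three parts are proved in Appendix~\ref{app:lower}. With the parameters of Section~\ref{sec:model}, our protocol satisfies the hypotheses of (ii) and, for $n_1\ge n_0$, of (iii). Its holding time is therefore $e^{\Theta(n)}$. Part (iii) also shows that no protocol with finite $\cT$ stays safe forever, so the relaxation to loose stabilization is necessary.

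\section{Conclusion}
A deterministic server with $O(W)$ bits can balance its clients in $O((\pmin^{-1}+n)\log n)$ rounds from any state and keep them balanced for $e^{\Omega(n)}$ rounds, given $\sigma\ge2$, $b>1$ and large $n$. We have not optimized the constants, and the threshold $n_0$ that our proofs give is very large. One asymptotic gap remains. When all clients start far above $1/n$, our upper bound and the lower bound for near-linear protocols differ by a factor of $\log\log n$.

\appendix

\section{Tools from Probability Theory}\label{app:prob}
We use the Chernoff and Azuma--Hoeffding inequalities in their usual forms. We also use Ville's inequality: a nonnegative supermartingale that starts at a value of at most $1$ ever exceeds $x$ with probability at most $1/x$. The next two lemmas are variants of multiplicative drift~\cite{DJW} and of Hajek's bound~\cite{Hajek}. All processes are adapted to $(\cF_t)$.

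\begin{lemma}\label{lem:mult}
Let $\tau_0\le\tau_1$ be bounded stopping times, let $\Psi_t\ge0$ and $I_t\in[0,1]$, and let $\beta,\psi>0$ and $x\ge0$. Suppose that $\Psi_t\ge\psi$ and $\E[\Psi_{t+1}\mid\cF_t]\le(1-\beta I_t)\Psi_t$ whenever $\tau_0\le t<\tau_1$. Suppose also that $\Psi_{\tau_0}\le e^x\psi$ if $\tau_0<\tau_1$. Then with probability at least $1-n^{-2}$,
\[
\sum_{\tau_0\le t<\tau_1}I_t\le1+\frac{x+2\ln n}{\beta}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{\tau_0}$ and assume $\tau_0<\tau_1$. The process $\Psi_t\exp(\beta\sum_{\tau_0\le s<t}I_s)$, stopped at $\tau_1$, is a nonnegative supermartingale. With probability at least $1-n^{-2}$ it never exceeds $n^2e^x\psi$. Evaluate this bound at $t=\tau_1-1$, where $\Psi_t\ge\psi$.
\end{proof}

\begin{lemma}\label{lem:climb}
Let $\tau$ be a stopping time, $y$ a threshold, $z\ge k>0$ a height, and $a>0$. Suppose that for $t<\tau$ we have $Y_{t+1}\le\max\{Y_t,y\}+k$, and that $\E[e^{a(Y_{t+1}-Y_t)}\mid\cF_t]\le1$ if in addition $Y_t\ge y$. Then with probability at least $1-Te^{-a(z-k)}$,
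\[
Y_{t'}\le\max\{Y_t,y\}+z\qquad\text{for all }t\le t'\le\min\{\tau,T\}.
\]
\end{lemma}

\begin{proof}
Suppose that $t$ and $t'$ violate the bound. Let $s\ge t$ be minimal such that $Y\ge y$ throughout $[s,t']$. Then $Y_s\le\max\{Y_t,y+k\}$. So from time $s<T$ the process rises by more than $z-k$ without falling below $y$ or passing time $\tau$. For each fixed $s$, this has probability at most $e^{-a(z-k)}$ by Ville's inequality.
\end{proof}

\section{Impact of a Corrupted Server}\label{app:harm}
Let $X_t$ be the value of $X$ in round $t$.

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
By Lemmas~\ref{lem:drift}(i) and~\ref{lem:climb}, property (c) fails with probability at most $Te^{-\Omega(\nu)}$.

\emph{Deep levels close and stay closed.} For $i\ge f$, let $\mathcal R_i$ be the event that $i$ consecutive rounds of the epoch have $X\ge i$. In every state, $\Pr[X\ge i]\le n2^{-i}\le2^{-5}$. Since $T\le\nu^3\le8^i$, we get $\Pr[\mathcal R_i]\le T2^{-5i}\le4^{-i}$.

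At the end of a round $t\ge i$, we can have $r_i\ge i$ only if the last $i$ rounds had $X\ge i$, whatever the initial value of $r_i$ was. Moreover, $B_i$ is cleared every $2^{\lceil i/2\rceil}$ rounds. So unless $\mathcal R_i$ occurs, level $i$ is closed at all times in $[t_i,T]$, where $t_i=i+2^{\lceil i/2\rceil}=O(2^{i/2})$.

\emph{Very deep levels close before anybody reaches them.} Let $F=\lceil\log M\rceil+6\ge f$. For $i\ge F$, let $\mathcal D_i$ be the event that some client reaches a level of at least $i$ by time $t_i$. All initial levels are at most $\log M$. Every reply to a ping of value $p$ is at least $\min\{p/2,\lambda/N_0\}$. It therefore raises the level by at most one, or results in a level of at most $\log M$. So $\mathcal D_i$ requires one client to ping on each of the levels $i-6,\dots,i-1$ before time $t_i$. A union bound over the client and the six rounds, with $n\le2^i$, gives
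\[
\Pr[\mathcal D_i]\le n\,(t_i2^{6-i})^6=O(4^{-i}).
\]

\emph{Bounding the guesses.} Let $J\ge F$ be minimal such that no $\mathcal R_i$ or $\mathcal D_i$ with $i\ge J$ occurs. Then $\Pr[J=j]=O(4^{-j})$ for $j>F$. No halving in the epoch takes place on a level $i\ge J$. So the initial guesses, and all guesses produced by halvings, are at most $\lambda2^{J+1}$. By \eqref{eq:reply}, the first single round, if there is one, leaves $N\le\lambda2^{J+2}$. Afterwards
\[
N\le\lambda2^{J+2}+2\nu\quad\text{if (c) holds},\qquad\qquad N\le\lambda2^{J+2}+KT\quad\text{in any case}.
\]
By \eqref{eq:reply} again, the same two bounds hold for all guesses throughout the epoch.

Let $\cE$ be the event that (c) holds, that no $\mathcal R_i$ with $i\ge f$ occurs, and that no $\mathcal D_i$ with $i\ge F$ occurs. Then $\Pr[\neg\cE]=O(\nu^{-2})$. On $\cE$ we have $J=F$, which gives (a). By (a), only levels $i\le\log M+O(1)$ are ever occupied. These have $t_i=O(\sqrt M)$, which gives (b). Finally, since $M\le\nu^2$,
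\[
\E[M_T\mathbf 1_{\neg\cE}]\le O(M)\Pr[\neg\cE]+\sum_{j>F}O(2^j4^{-j})+O(T)\cdot Te^{-\Omega(\nu)}=O(1).\qedhere
\]
\end{proof}

\section{Idle Time of an Epoch}\label{app:idle}

\begin{proof}[Proof of Lemma~\ref{lem:idle}]
Call round $t$ \emph{$i$-stalled} if level $i$ is closed in $S_t$ and $\Pr[X_t\ge i\mid\cF_t]\ge0.95$. Call it \emph{stalled} if this holds for some $i$.

\emph{Step 1: at most half of the rounds are stalled.} Fix $i$ with $40\le i\le\min\{w,\log T\}$. Every $i$-stalled round $t<T$ that is not part of an earlier trial starts a \emph{trial}, which consists of the rounds $t,\dots,t+i-1$. The trial \emph{succeeds} if all of these have $X\ge i$.

A round with $X\ge i$ changes at most one probability, and by at most $2^{-i}$. The distribution of $X$ depends only on the clients' probabilities. By coupling the clients' coins, we see that it moves by at most $i2^{-i}\le0.05$ in total variation as long as the trial has not failed. So each trial succeeds with probability at least $0.9^i$, given the history at its start.

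A successful trial ends with level $i$ open, and no further trial can start before the clock has cleared $B_i$. Put $\mu=T2^{-i/2}\ge\sqrt T$. Then at most $\mu+2\le2\mu$ trials succeed. The probability that $k=\lceil4\mu\,0.9^{-i}\rceil$ trials start is thus at most
\[
\Pr[\mathrm{Bin}(k,0.9^i)\le2\mu]\le e^{-\mu/2}\le e^{-\sqrt T/2}.
\]
If fewer start, then at most $4i\mu\,0.9^{-i}\le4i\,0.8^iT$ rounds are $i$-stalled. On $\cE$ no client has a level above $\log T$, so no round is $i$-stalled for larger $i$. Since $\sum_{i\ge40}4i\,0.8^i<1/2$, w.h.p.\ at most $T/2$ rounds are stalled.

\emph{Step 2: many rounds are idle or single.} Call round $t$ \emph{useful} if level $X_t$ is open in $S_t$. A round that is not stalled is useful with probability at least $1/20$: if $i$ is the smallest closed level, then $\Pr[X_t<i\mid\cF_t]>0.05$. By Step~1 and the Azuma--Hoeffding inequality, w.h.p.\ at least $T/50$ rounds are useful.

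Let $U_0,U_1,U_2,U_3$ count the idle rounds, the single rounds, the executions of $G\gets G-1$, and the halvings in the epoch. Every useful round is counted by one of them. Assume $\cE$. The first crowded round caps $G$ at $2^X=O(M)$, and only idle rounds increase $G$. Hence
\[
U_2\le O(M)+DU_0 .
\]
Next consider $\sum_v\min\{\ell(p(v)),f\}\in[0,nf]$. A single round lowers this sum by at most one, because the reply is at most $2p$. By (b), a halving from time $t^*$ on takes place on a level below $f\le w$, so it raises the sum by one. Hence
\[
U_3\le t^*+nf+U_1 .
\]
As $M\ge n$, we have $nf=O(n\log M)=O(M\log n)$. Altogether,
\[
T/50\le(D+2)(U_0+U_1)+O(M\log n).
\]
For large $C$ this gives $U_0+U_1\ge c_1T$ with $c_1=1/(100(D+2))$.

\emph{Step 3: from rounds to idle time.} After its first single round, a client's probability stays at most $1/2$. So at most $n$ single rounds carry a value above $1/2$. If $p(v)\le1/2$, then $q_v\le2p(v)I$. Also $I\le e^{-P}$. The probability that a round is idle, or single with a value of at most $1/2$, is therefore zero if $I=0$, and otherwise at most
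\[
I(1+2P)\le I\bigl(1+2\ln(1/I)\bigr)\le2\sqrt I .
\]
By the Azuma--Hoeffding and Cauchy--Schwarz inequalities, w.h.p.
\[
c_1T\le U_0+U_1\le n+\frac{c_1T}4+2\Bigl(T\sum_{t<T}I_t\Bigr)^{1/2}.
\]
Since $n\le c_1T/4$, the lemma follows with $c_0=c_1^2/16$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $W$ large and start all clients at the power of two in $[p,2p)$. This value is below $\gamma L/n$, so every client must ping before a state can be acceptable. The times of the first pings are independent geometric variables, and their maximum has expectation $\Omega(p^{-1}\log n)$.
\end{proof}

For part (ii), let $\bar p$ be the power of two in $(\hat p/2,\hat p]$, let $Q=\log^{k+2}n$, and take $W\ge\log(2n)$. The idea is that the server cannot afford to slow a client down by much, because it might have received the same pings, with the same memory contents, in a much smaller system.

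\begin{claim}\label{claim:drop}
Assume the hypothesis of (ii), and let $n^{-1/2}\le y\le\bar p$. In any state in which at least $n/2$ clients have probability at least $y$, the server sends a reply below $y/Q^2$ in the next round with probability $O(\log^{-2}n)$.
\end{claim}

\begin{proof}
We have $P\ge ny/2\ge\sqrt n/2$. Put $x=y/Q\ge1/n$. For a set $A$ of $1$ to $\sigma$ clients, let $\pi(A)=\prod_{v\in A}(p(v)/P)$. Let $\beta_A$ be the probability that the server, in its current state, sends a reply below $x/Q$ when it receives exactly the pings of $A$.

The received set is $A$ with probability $O(\pi(A))$. Indeed, all of $A$ must ping. Independently, at least $P/2$ other clients ping with probability $1-e^{-\Omega(P)}$, and then $A$ is selected with probability $O(P^{-|A|})$. So it suffices to bound $\sum_A\pi(A)\beta_A$. The sets that contain a client of probability below $x$ contribute at most
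\[
\frac{nx}P\prod_v\Bigl(1+\frac{p(v)}P\Bigr)\le\frac{2e}Q .
\]
Let $\mathcal A$ be the family of the remaining sets.

We build a random smaller system with the same $W$ and the same server state. Keep each client of probability at least $x$ independently with probability $1/P$. Add $n_2$ new clients of probability $\bar p/2\ge x$, where $n_2\ge n_0$ is a constant with $n_2\bar p/2>R$. The resulting state is not acceptable and has $\pmin\ge x$. Let $n'$ be its number of clients.

Let $A\in\mathcal A$. Over the construction and the first round, the clients that ping are exactly those of $A$ with probability at least
\[
\pi(A)\,2^{-n_2}\prod_v(1-p(v)/P)=\Omega(\pi(A)).
\]
Given this event, every other old client was kept with probability at most $1/P$. As $n/P\le2/y$, with conditional probability at least $1/2$ we have $n'\le4/y+\sigma+n_2\le1/x$. In that case a reply below $x/Q$ is below $\gamma L/n'$. No state is then acceptable until its recipient pings again, which takes at least $Q/x$ rounds in expectation.

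By hypothesis, every such system with $n'\le1/x$ reaches an acceptable state in expected time $O(x^{-1}\log^kn)$. Averaging over the construction gives
\[
\frac Qx\sum_{A\in\mathcal A}\pi(A)\beta_A=O(x^{-1}\log^kn),
\]
and the claim follows from the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Start all clients at $\bar p$. Let $y_j=\bar pQ^{-2j}$, and let $j^*=\Theta(\log n/\log\log n)$ be the largest $j$ with $y_j\ge n^{-1/2}$. Let $\tau_j$ be the first time at which fewer than $n/2$ clients have probability at least $y_j$. Before $\tau_{j^*}$ we have $P\ge\sqrt n/2$, so no state is acceptable.

For a round $t<\tau_{j^*}$, let $j$ be minimal with $t<\tau_j$. Call the round \emph{exceptional} if it contains a reply below $y_{j+1}$. By Claim~\ref{claim:drop}, the first $n\log n$ rounds contain $O(n/\log n)$ exceptional rounds in expectation. So with probability at least $1/2$ they contain at most $n/(4\sigma)$.

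Suppose that this happens and that $\tau_{j^*}\le n\log n$. Let $j<j^*$. A client that is below $y_{j+1}$ at time $\tau_j$ received its value in an exceptional round, so there are at most $n/4$ such clients. At time $\tau_{j+1}$ there are more than $n/2$. A round has at most $\sigma$ replies, so $\tau_{j+1}-\tau_j\ge n/(4\sigma)$. We conclude that $\tau_{j^*}\ge\min\{n\log n,\,j^*n/(4\sigma)\}$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We may assume that $T_0=1+\lceil2\cT(n_1,\gamma L/n)\rceil$ is finite. Let $k=\lfloor Rn_1/(\gamma L)\rfloor+1$ and $n\ge kn_1$. We describe $k$ consecutive steps. If a step would start in a state that is not acceptable, we are done.

At the start of a step, then, at most $2R<n_1$ clients have probability above $1/2$. Choose a set $A$ of $n_1$ clients that contains all of these, and at least one client that no earlier step has used. The step ends as soon as $A$ and the server, viewed as a system with $n_1$ clients, are in an acceptable state. It \emph{succeeds} if this happens within $T_0$ rounds and no client outside $A$ pings in the meantime.

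The clients outside $A$ have probabilities of at most $1/2$, with sum at most $R$. So they all stay silent for $T_0$ rounds with probability at least $4^{-RT_0}$. Given this event, $A$ and the server evolve exactly as a system of their own, started with $\pmin\ge\gamma L/n$. By Markov's inequality, the step succeeds with probability at least $4^{-RT_0}/2$.

Suppose that all $k$ steps succeed. Every client that was used has probability at least $\gamma L/n_1$ at the end of the last step that used it, and it keeps that probability afterwards. At least $k$ clients were used, so $P\ge k\gamma L/n_1>R$. Thus, from every state, a state that is not acceptable occurs within $kT_0$ rounds with probability at least $(4^{-RT_0}/2)^k$. The expected time until this happens is at most $kT_0(2\cdot4^{RT_0})^k=e^{O(T_0)}$.
\end{proof}

\end{document}
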